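# Optimal experimentation with small switching costs in diffusion bandit problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Index rules cease to be optimal in discounted bandit problems when each change of arm costs $\gamma>0$. We solve the problem to leading order as $\gamma\to0$, at a fixed discount rate, for any number of independent diffusion arms whose Gittins indices are nondegenerate Itô processes, under continuity and moment conditions. The value falls by $(\Gamma+o(1))\gamma^{2/3}$. The constant $\Gamma$ is obtained by integrating, along the path of the Gittins rule, the value of a scheduling problem in which each arm is represented by one explicit weight. That problem is solved exactly for two arms and for equal weights, and is enclosed between closed-form bounds otherwise. For two Wiener processes with normal priors on their drifts, an explicit hysteresis band around the Gittins rule attains $\Gamma$. For discrete-time normal bandits with priors on the diffusion scale and a fixed switching cost, the optimal expected discounted number of switches is asymptotic to a constant times $(1-\beta)^{-1/6}$ as the discount factor $\beta$ tends to 1.

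*JEL classification:* C44; C61; D83

*Keywords:* Multi-armed bandits; Switching costs; Gittins index; Hysteresis; Lot scheduling

## 1. Introduction

An agent who learns about several alternatives by trying them usually has to pay for moving between them, as when a firm changes its price or a worker changes jobs. Suppose there are $k\ge2$ independent arms, of which only the one in use evolves, and that arm $j$ in state $x_j$ yields expected reward at rate $u_j(x_j)$. Let $I(t)$ be the arm in use at time $t$ and $t_1<t_2<\cdots$ the times at which it changes. With time measured so that the discount rate is 1, the agent maximizes

$$
\mathrm E\Big\{\int_0^\infty e^{-t}u_{I(t)}(x_{I(t)}(t))\,dt-\gamma\sum_{n\ge1}e^{-t_n}\Big\}. \tag{1}
$$

Let $V_\gamma$ be the supremum of (1). For $\gamma=0$ the solution is to use an arm with the largest Gittins index (Gittins and Jones, 1974; Karatzas, 1984; Mandelbaum, 1987). Banks and Sundaram (1994) proved that no index rule is optimal in general once switching is costly. Later work has produced index heuristics (Asawa and Teneketzis, 1996; Niño-Mora, 2008), optimal rules for a class of deterministic two-armed problems (Dusonchet and Hongler, 2003), and constant-factor approximations in related models (Guha and Munagala, 2009; Li and Liu, 2021). Jun (2004) surveys the subject. These results do not determine how much value is lost to switching costs, or how far the optimal rule departs from the Gittins rule.

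Our starting point is Brezzi and Lai (2002). They approximated Gittins indices in closed form through the index of a Wiener process. Refining Agrawal et al. (1988), they also constructed block rules with asymptotically minimal regret whose expected number of switches tends to $2k-1/k$ when the best arm is unique. The two results concern different situations. In the second, the means are fixed as the horizon grows, so the best arm stands out and the size of the switching cost does not enter the leading term. The Wiener model describes arms that remain hard to distinguish over the whole effective horizon. There the index rule switches infinitely often, and switching has to be traded against reward.

We determine this trade-off for small $\gamma$. Section 2 states conditions (C1)–(C3) on the arms, which may be multidimensional diffusions, and attaches to each arm the weight

$$
\phi=\frac{2\,(\text{Gittins index}-\text{current reward rate})}{\text{variance rate of the index}}.
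$$

Section 3 shows that under these conditions $V_0-V_\gamma=(\Gamma+o(1))\gamma^{2/3}$ for every $k$. It identifies $\Gamma$, and rules that attain it, through a scheduling problem that involves only the weights. Section 4 gives an explicit rule for two Wiener arms and transfers the $k$-armed result to discrete-time normal bandits on the diffusion scale. Section 5 concludes, and the proofs are in the appendix.

Cube-root bands are familiar from the entry and exit problem of Dixit (1991). Reduction to an auxiliary average-cost problem is used for small transaction costs by Soner and Touzi (2013), and for prediction with expert advice under switching costs by Azimzadeh and Bayraktar (2026). The exponent $2/3$ is therefore to be expected. To our knowledge the constant, the scheduling problem and the resulting rules are new. The difficulty specific to bandits is that the differences between indices make long excursions, so there is no averaging in calendar time. We average over the *level* of the index instead. The argument assumes no smoothness of $V_\gamma$, and the lower bound covers all nonanticipating rules.

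## 2. Gittins indices and weights of diffusion arms

### 2.1. The model

Let $X_1,\dots,X_k$ be independent. Each $X_j(s)$, $s\ge0$, is a nonexplosive solution, in an open subset of a Euclidean space, of a stochastic differential equation with locally Lipschitz coefficients. The reward rates $u_j$ are continuous. Following Whittle (1980), define the retirement value and the Gittins index by

$$
U_j(x,y)=\sup_{0\le\tau\le\infty}\mathrm E_x\Big\{\int_0^\tau e^{-s}u_j(X_j(s))\,ds+e^{-\tau}y\Big\},\qquad G_j(x)=\inf\{y:U_j(x,y)=y\}, \tag{2}
$$

where $\tau$ ranges over stopping times. We assume the following for each $j$.

**(C1)** $U_j$ and $G_j$ are finite and continuous, and $G_j>u_j$.

**(C2)** $dG_j(X_j)=a_j(X_j)\,ds+\sigma_j(X_j)\,dB_j$, where $B_j$ is a Brownian motion in the filtration of the arm, $a_j$ is locally bounded, and $\sigma_j$ is continuous and positive.

**(C3)** $W_j=\sup_s e^{-s/2}(|u_j|+|G_j|)(X_j(s))$ is integrable for every initial state.

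A *rule* consists of times $0=t_0<t_1<\cdots$, which tend to infinity and may be infinite from some point on, and of an arm chosen at each of them. Decisions depend on past observations and on independent randomization. The first choice is free. If $s_j(t)$ is the time given to arm $j$ up to $t$, its current state is $x_j(t)=X_j(s_j(t))$. The initial state $x=(x_1,\dots,x_k)$ is fixed.

The *loss* of a rule is $V_0$ minus (1). It equals $R+\gamma N$, where

$$
R=V_0-\mathrm E\int_0^\infty e^{-t}u_{I(t)}(x_{I(t)}(t))\,dt,\qquad N=\mathrm E\sum_{n\ge1}e^{-t_n}.
$$

We call $R$ the *misallocation*.

### 2.2. Levels and weights

For a level $m$, put

$$
\tau_j(m)=\inf\{s:G_j(X_j(s))\le m\},\qquad T(m)=\sum_j\tau_j(m),\qquad \xi_j(m)=X_j(\tau_j(m)),
$$

and let $J(m)=\{j:G_j(x_j)>m\}$. The Gittins rule brings the largest index down to $m$ at time $T(m)$. It is then in state $\xi(m)$, having used the arms in $J(m)$. Define the *weight* of arm $j$ by

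$$
\phi_j=2(G_j-u_j)/\sigma_j^2. \tag{3}
$$

To interpret it, let $\zeta_1,\dots,\zeta_k$ be independent standard exponential variables and put

$$
K_j=\min_{s\le\zeta_j}G_j(X_j(s)).
$$

The classical formula for the value is $V_0=\mathrm E\max_jK_j$ (Whittle, 1980; Weber, 1992). Lemma 1 in the appendix shows that $\phi_j$ is the density of $K_j$ at its upper endpoint. Running arm $i$ until its index is a small distance $d$ below that of arm $j$ does harm only when $K_i$ and $K_j$ both fall in this gap. The expected harm is about $\phi_i\phi_jd^3/6$.

### 2.3. The weight of a Wiener process

A *Wiener arm* has a cumulative reward that is a Wiener process with unit variance and a normal prior on its drift. Its state $(u,v)$ is the posterior mean and variance, with $du=v\,dB$ and $dv=-v^2ds$. Its reward rate is $u$ and its index is $u+b(v)$, where $b$ is the boundary studied by Chang and Lai (1987) and computed by Brezzi and Lai (2002). Bather (1983) proved that $b(v)/\sqrt v$ is nondecreasing, that $b(v)\le v/\sqrt2$, and that $b(v)/v\to1/\sqrt2$ as $v\to0$; see Yao (2006). In particular $b$ is positive and increasing.

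The ratio $b(v)/v$ is nonincreasing. Indeed, it equals

$$
\sup_{\tau>0}\ \mathrm E\int_0^\tau e^{-s}M^v_s\,ds\Big/\mathrm E\int_0^\tau e^{-s}ds,\qquad M^v_s=\int_0^s\frac{dB_t}{1+vt}.
$$

For $v<v'$ we can realize $M^v$ as $M^{v'}$ plus an independent centered Gaussian martingale. A stopping time for $M^{v'}$ is then a randomized stopping time for $M^v$ that gives the same ratio.

Hence $b$ is locally Lipschitz, and (C2) holds with $\sigma=v$. The representation $u_s=u+vM^v_s$ shows that $U$ is continuous. Condition (C3) holds because $u_s$ is an $L^2$-bounded martingale. Thus Wiener arms satisfy (C1)–(C3), with

$$
\phi(v)=2b(v)/v^2. \tag{4}
$$

This function is nonincreasing and at most $\sqrt2/v$.

## 3. The price of switching

### 3.1. A scheduling problem

For $\phi\in(0,\infty)^n$ and $z\in\mathbb R^n$, let

$$
H_i(z)=\frac{\phi_i}{6}\sum_j\phi_j\{(z_j-z_i)^+\}^3.
$$

A *schedule of depth* $A>0$ is a bounded adapted sequence $Z(0)=0,Z(1),\dots,Z(L)=(-A,\dots,-A)$ in $[-A,\infty)^n$, where $L$ is a bounded stopping time. At step $l$ only one coordinate $i_l$ may change. It is chosen before the step, and the conditional mean of its change is nonpositive. The *cost* of the schedule is

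$$
\mathrm E\sum_{l=1}^L\{1+H_{i_l}(Z(l))-H_{i_l}(Z(l-1))\}. \tag{5}
$$

Let $\Lambda(\phi)$ be the infimum of cost divided by depth, over all schedules of all depths. Then $\Lambda=0$ for $n=1$, and we put $\Lambda=0$ for $n=0$.

The coordinates stand for indices in units of $\gamma^{1/3}$. Random moves are allowed because a rule may leave an arm at any stopping time. The problem involves neither learning nor discounting.

### 3.2. The $k$-armed problem

Let $\Lambda_m=\Lambda\big((\phi_j(\xi_j(m)))_{j\in J(m)}\big)$ and

$$
\Gamma=\mathrm E\int_{-\infty}^{\infty}e^{-T(m)}\Lambda_m\,dm, \tag{6}
$$

where the integrand is zero if $T(m)=\infty$.

**Theorem 1.** *Assume (C1)–(C3). Then $\Gamma<\infty$, and the following hold as $\gamma\to0$.*

(i) $V_0-V_\gamma=(\Gamma+o(1))\gamma^{2/3}$.

(ii) *Every family of rules with loss $(\Gamma+o(1))\gamma^{2/3}$ satisfies*

$$
N=(\tfrac23\Gamma+o(1))\gamma^{-1/3},\qquad R=(\tfrac13\Gamma+o(1))\gamma^{2/3}.
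$$

By Theorem 2 below, $\Gamma>0$ if $\mathrm P\{T(m)<\infty\}>0$ for some $m$ below the second largest initial index. This always holds for Wiener arms. Two thirds of the optimal loss is then paid in switching costs and one third in misallocation.

The rules constructed in the proof work in stages. A stage starts in the state $\xi(m)$, evaluates the weights, and moves the indices through a nearly optimal schedule on the scale $\gamma^{1/3}$. It ends in the state $\xi(m-A\gamma^{1/3})$, at exactly the time when the Gittins rule would arrive there.

### 3.3. Closed-form solutions and bounds

Write $\Phi=\sum_i\phi_i$ and $p_i=\phi_i/\Phi$.

**Theorem 2.** *Let $n\ge2$.*

(i) *If $n=2$, then $\Lambda=\frac32(\phi_1\phi_2/3)^{1/3}$. This rate is attained by lowering each coordinate in turn until it is $(3/\phi_1\phi_2)^{1/3}$ below the other.*

(ii) *If all weights equal $\phi$, then $\Lambda=\frac32\{n^2(n-1)^2\phi^2/12\}^{1/3}$. This rate is attained by evenly staggered rotation, with moves of length $\{12n/((n-1)^2\phi^2)\}^{1/3}$.*

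(iii) *In general,*

$$
\frac32\sum_i\Big\{\frac{\Phi\phi_i(1-p_i)^2}{12}\Big\}^{1/3}\le\Lambda\le\frac32\sum_i\Big\{\frac{\Phi\phi_i(1-p_i)}{12}\Big\}^{1/3}. \tag{7}
$$

The upper bound in (7) comes from an explicit schedule. Divide the range of coordinate $i$ into intervals of length

$$
q_i=\{12/(\phi_i(\Phi-\phi_i))\}^{1/3}, \tag{8}
$$

with independent uniform offsets, and traverse all the intervals in decreasing order of their midpoints. By (7), its long-run cost is within a factor $(1-\max_ip_i)^{-1/3}$ of the optimum. It is therefore nearly optimal when no arm has a large share of the total weight. The lower bound is analogous to the independent-solution bound in economic lot scheduling (Elmaghraby, 1978).

*Example 1.* Suppose the arms are copies of a one-dimensional diffusion with a common, strictly increasing index, started at arbitrary points. The arms in $J(m)$ then share the same state at level $m$. Theorem 2(ii) makes (6) explicit for every $k$, and rotation is the optimal schedule.

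For instance, let each of $k$ jobs have mean output 0 or 1, observed with Brownian noise. The posterior probability of a good match satisfies $d\pi=\alpha\pi(1-\pi)\,dB$. Let $\lambda>1$ solve $\lambda(\lambda-1)=2/\alpha^2$. The one-armed solution (cf. Bolton and Harris, 1999) and (3) give

$$
G(\pi)=\frac{\lambda\pi}{\lambda-1+\pi},\qquad \phi(\pi)=\frac{(\lambda-1+\pi)^3}{\lambda(\lambda-1)\pi(1-\pi)}.
$$

Put $f(\pi)=(1-\pi)^\lambda\pi^{1-\lambda}$, $\pi(m)=G^{-1}(m)$ and $n_m=|J(m)|$. For prior probabilities $\pi_1,\dots,\pi_k\in(0,1)$,

$$
\Gamma=\frac32\int_0^1\Big\{\frac{n_m^2(n_m-1)^2\phi(\pi(m))^2}{12}\Big\}^{1/3}\prod_{j\in J(m)}\frac{f(\pi_j)}{f(\pi(m))}\,dm.
$$

## 4. Normal bandits with switching costs

### 4.1. An explicit rule for two Wiener arms

For two Wiener arms no stages are needed. Start with an arm of largest index. At time 0 and at each switch, compute from the current posterior variances

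$$
d=\Big\{\frac{3\gamma}{\phi(v_1)\phi(v_2)}\Big\}^{1/3}=\Big\{\frac{3\gamma\,v_1^2v_2^2}{4\,b(v_1)b(v_2)}\Big\}^{1/3}. \tag{9}
$$

Keep the current arm until its index is $d$ below the index of the other, and then switch.

**Theorem 3.** *For two Wiener arms with any nondegenerate normal priors, this rule has loss $(\Gamma+o(1))\gamma^{2/3}$ as $\gamma\to0$. Its net reward is therefore $V_\gamma-o(\gamma^{2/3})$.*

For a general discount rate $c$, replace $(t,u,v,\gamma)$ by $(ct,u/\sqrt c,v/c,\gamma\sqrt c)$. With $\psi(s)=b(s)/\sqrt s$, the index becomes $u+\sqrt v\,\psi(v/c)$ and the band becomes

$$
d=\sqrt{v_1v_2}\,\Big\{\frac{3\gamma}{4c\,\psi(v_1/c)\psi(v_2/c)}\Big\}^{1/3}. \tag{10}
$$

Thus the function $\psi$, which Brezzi and Lai (2002) approximated in closed form, also supplies the correction for switching costs. When $v_1/c$ and $v_2/c$ are small, (10) is close to $(3\gamma v_1v_2/2)^{1/3}$, which does not involve the discount rate. The band is a product of terms belonging to the two arms, whereas adjusting each index separately would produce a sum.

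### 4.2. Discrete time and general $k$

Consider $k$ normal populations with unit variance and discount factor $\beta=e^{-c}$. Their means have independent priors $\mathcal N(\sqrt c\,u_j,\,cv_j)$, where $u_j$ and $v_j>0$ are fixed. This is the scale on which the Wiener model is the limit. Let $V^\beta_\kappa$ be the optimal expected discounted net reward when a switch costs $\kappa$. Let $\Gamma$ be (6) for Wiener arms started at $(u_j,v_j)$.

**Theorem 4.** *Suppose that $c\to0$, $\kappa\sqrt c\to0$ and $\kappa/c\to\infty$, as holds for fixed $\kappa>0$. Then*

$$
V^\beta_0-V^\beta_\kappa\sim\Gamma\kappa^{2/3}(1-\beta)^{-1/6}.
$$

*For rules within $o(\kappa^{2/3}(1-\beta)^{-1/6})$ of the optimum, the expected discounted number of switches is asymptotic to $\frac23\Gamma\kappa^{-1/3}(1-\beta)^{-1/6}$.*

On this scale a bounded number of switches, which suffices for first-order efficiency at fixed means, is far from optimal.

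## 5. Conclusion

For diffusion arms satisfying (C1)–(C3), the effect of a small switching cost is governed by two quantities for each arm. The Gittins index determines which arms compete, and the weight (3) determines how long each is kept. Both come from one-armed problems. To leading order, the interaction between arms that defeats index rules is confined to the function $\Lambda$, which is the same for all models.

The results give no rate for the $o(1)$ terms. We also have no closed form for $\Lambda$ for three or more arms with unequal weights. In that case Theorem 1 holds with $\Lambda$ defined by (5) and bounded by (7).

## Appendix

Write $h=\gamma^{1/3}$, $g_j(t)=G_j(x_j(t))$ and $W=\sum_jW_j$, and let $\mathcal F_t$ be the history of the rule. Constants $C$ may change from line to line.

### A.1. Localization and one-armed estimates

Fix a compact set $\mathcal C$ of states and a small $\varepsilon>0$. We write $\omega_\varepsilon$ for any bound, uniform over $\mathcal C$, that tends to 0 with $\varepsilon$.

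For a rule started at $x\in\mathcal C$, let $B$ be the Brownian motion formed from the increments of $B_j$ for the arm in use. Let $\mathcal E$ be the stochastic exponential of $-\int(a_I/\sigma_I)\,dB$. Let $\rho$ be the first time at which $t$, $|x(t)-x|$ or $|\log\mathcal E_t|$ equals $\varepsilon$, and put $d\mathrm Q=\mathcal E_\rho\,d\mathrm P$. Then $e^{-\varepsilon}\le d\mathrm Q/d\mathrm P\le e^\varepsilon$, and the $g_j(t\wedge\rho)$ are bounded $\mathrm Q$-martingales.

For every stopping time $\theta$, Itô's formula applied to $t+|x(t)-x|^2+(\log\mathcal E_t)^2$ gives

$$
\mathrm P(\rho\le\theta)\le C_\varepsilon\,\mathrm E(\theta\wedge\rho). \tag{A.1}
$$

If no index falls more than $\eta\le\varepsilon$ below its initial value before $\theta$, then

$$
\mathrm E(\theta\wedge\rho)\le\omega_\varepsilon\eta. \tag{A.2}
$$

Indeed, $g_j-g_j(0)+\eta$ stopped at $\theta\wedge\rho$ is a $\mathrm Q$-martingale with mean $\eta$ and values in $[0,\omega_\varepsilon]$. Its expected quadratic variation is at most $\omega_\varepsilon\eta$, and $\sigma_j$ is bounded away from zero.

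By Girsanov's theorem and a time change, an index also passes below $y$ immediately after a finite $\tau_j(y)$, almost surely for each fixed $y$.

**Lemma 1.** *For a single arm, with the subscript omitted, let $F(x,y)=\mathrm P_x(K\le y)=\mathrm E_xe^{-\tau(y)}$.*

(a) *$U(x,y)=\mathrm E_x(K\vee y)$, and $F$ is jointly continuous.*

(b) *For each $y$, the following is a uniformly integrable martingale:*

$$
e^{-s}U(X(s),y)+\int_0^se^{-t}\{u+(y-u)\mathbf 1_{\{G<y\}}\}(X(t))\,dt.
$$

(c) *$\mathrm P_x\{K>G(x)-\eta\}=(\phi(x)+o(1))\eta$ as $\eta\downarrow0$, uniformly on compact sets.*

Part (b) is a general form of representation (13) in Brezzi and Lai (2002). Its proof uses a local time argument as in El Karoui et al. (1997).

*Proof.* (a) The time $\tau(y)$ is optimal in (2). Hence $F(x,y)$ is a subgradient at $y$ of the convex function $U(x,\cdot)$. Since $U(x,y)=y$ for $y\ge G(x)$, integration gives the formula. Immediate passage below each level shows that $K$ has no atoms, so $F=\partial U/\partial y$. Convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of their derivatives. Thus $F$ is jointly continuous.

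(b) Put $D_s=e^{-s}\{U(X(s),y)-y\}\ge0$. By the theory of optimal stopping,

$$
dD=dM-dV+e^{-s}(y-u)\,ds,
$$

where $M$ is a continuous uniformly integrable martingale and $V$ is continuous and increases only on $\{D=0\}=\{G\le y\}$. By Tanaka's formula, $\int\mathbf 1_{\{D=0\}}dD$ is nondecreasing. Its martingale part therefore vanishes, and $dV\le e^{-s}(y-u)\mathbf 1_{\{D=0\}}ds$.

On the open set of times where $G<y$, $D$ is identically zero, so $dV=e^{-s}(y-u)\,ds$ there. The times where $G=y$ have Lebesgue measure zero by (C2) and the occupation formula. This identifies $V$ and proves (b).

(c) Let $y=G(x)$ and $\theta=\tau(y-\eta)\wedge\rho$. By (A.1) and (A.2), $\mathrm E\theta\le\omega_\varepsilon\eta$ and $\mathrm P(\theta=\rho)\le C_\varepsilon\eta$. The Markov property gives

$$
1-F(x,y-\eta)=\mathrm E(1-e^{-\theta})+\mathrm E\,e^{-\theta}\{1-F(X(\theta),y-\eta)\}.
$$

On $\{\theta<\rho\}$ both $F(X(\theta),y-\eta)$ and $F(X(\theta),y)$ equal 1. Uniform continuity of $F$ on compact sets therefore gives, for fixed $\varepsilon$,

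$$
1-F(x,y-\eta)=\mathrm E\,e^{-\theta}\{1-F(X(\theta),y)\}+O(\omega_\varepsilon\eta)+o(\eta). \tag{A.3}
$$

For $z\ge0$ we have $U(x,y+z)=y+z$, so (b) yields

$$
\mathrm E\,e^{-\theta}\{U(X(\theta),y+z)-y-z\}=\mathrm E\int_0^\theta e^{-t}(y+z-u)\mathbf 1_{\{G>y+z\}}\,dt.
$$

Subtract this from the same identity at $z=0$ and divide by $z$. As $z\downarrow0$, the left side tends to the expectation in (A.3). Before $\rho$ we have $e^{-t}(y-u)=(\phi(x)+O(\omega_\varepsilon))\sigma^2/2$, so the right side is

$$
(\phi(x)+O(\omega_\varepsilon))\,\frac1{2z}\,\mathrm E\int_0^\theta\mathbf 1_{\{y<G\le y+z\}}\,d\langle G\rangle+O(\mathrm E\theta).
$$

By the occupation and Tanaka formulas,

$$
\frac1{2z}\,\mathrm E\int_0^\theta\mathbf 1_{\{y<G\le y+z\}}\,d\langle G\rangle=\mathrm E\{y-G(X(\theta))\}^++O(z)+O(\mathrm E\theta).
$$

The first term on the right is $\eta+O(C_\varepsilon\eta^2)$. Let $z$, $\eta$ and $\varepsilon$ tend to 0, in that order. ∎

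### A.2. A formula for misallocation

Given a state $x$, let the $K_j$ be independent with laws $F_j(x_j,\cdot)$. Put $Y_i=\max_{j\ne i}K_j$ and

$$
\ell_i(x)=\mathrm E\big[\{Y_i-u_i(x_i)\}\mathbf 1_{\{Y_i>G_i(x_i)\}}\big].
$$

Then

$$
(G_i-u_i)\,\mathrm P(Y_i>G_i)\le\ell_i\le(\max_jG_j-u_i)\,\mathrm P(Y_i>G_i). \tag{A.4}
$$

By Lemma 1, the left side is continuous in $x$ and is positive when $G_i<\max_jG_j$. By (C3), at every finite stopping time $t$,

$$
\sum_j\big\{|u_j(x_j(t))|+|g_j(t)|+\mathrm E_{x_j(t)}|K_j|\big\}\le3e^{t/2}\,\mathrm E(W\mid\mathcal F_t). \tag{A.5}
$$

A *sweep to level $y$* plays each arm in turn until its index is at most $y$.

**Lemma 2.** (a) *$V_0=\mathrm E\max_jK_j$, and every rule has $R=\mathrm E\int_0^\infty e^{-t}\ell_{I(t)}(x(t))\,dt$.*

(b) *Playing arm $i$ from time 0 until $\tau_i(y)$ contributes $\mathrm E[(Y_i-K_i)^+;K_i>y]$ to this integral.*

(c) *For $h\le1$, any rule can be continued from any stopping time $t$ so that the remaining contribution to $R+h^3N$ is at most $Ch^2\,\mathrm E\{e^{-t/2}(1+W)\}$. Here $C$ depends only on $k$.*

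*Proof.* Let $\bar V(x)=\mathrm E\max_jK_j$. By Lemma 1(a), $\bar V(x)=\mathrm E\,U_i(x_i,Y_i)$ for each $i$. While arm $i$ is played, the law of $Y_i$ is fixed. Integrate Lemma 1(b) against this law, add over successive plays, and pass to the limit using (A.5) and $\ell_i\ge0$. This proves the formula for $R$ with $\bar V(x)$ in place of $V_0$.

For (b), condition on $Y_i=w$. If $w\le y$, the contribution is zero. If $w>y$, Lemma 1(b) shows that it equals

$$
U_i(x_i,w)-\mathrm E\int_0^{\tau_i(y)}e^{-s}u_i\,ds-wF_i(x_i,y).
$$

The expected integral is $U_i(x_i,y)-yF_i(x_i,y)=\mathrm E[K_i;K_i>y]$. The expression therefore equals $\mathrm E[(w-K_i)^+;K_i>y]$.

For (c), first take $t=0$ and $m_0=\max_jG_j(x_j)$. Form levels $m_0>m_1>\cdots$ from the grid $m_0-h\mathbb N$ by adding at most $1/h$ quantiles of each $K_j$, so that $e_{jn}=\mathrm P(m_{n+1}<K_j\le m_n)\le h$. Grids of this kind are used for auctions by Blumrosen et al. (2007). Sweep successively to $m_1,m_2,\dots$.

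By (b), independence and the Markov property, the sweep to $m_{n+1}$ contributes at most $h\sum_{i<j}e_{in}e_{jn}$ to the integral in (a). The total is at most $k^2h^2$. Also

$$
N\le k\sum_n\mathrm E\,e^{-T(m_n)}=k\sum_n\mathrm P(\max_jK_j\le m_n)\le Ch^{-1}\{1+\mathrm E(m_0-\max_jK_j)\}.
$$

Letting $h\to0$ shows that $V_0=\bar V(x)$, which completes (a). Starting this rule at $x(t)$ and using (A.5) gives (c). ∎

### A.3. Proof of Theorem 1

We use three properties of schedules.

(S1) By Jensen's inequality, the cost of a given schedule has the form $\mathrm EL+\sum\phi_i\phi_jc_{ij}$ with $c_{ij}\ge0$. Changing each weight by a factor in $[1/\lambda,\lambda]$ changes all costs by a factor in $[\lambda^{-2},\lambda^2]$. In particular, $\Lambda$ is continuous.

(S2) Let $z\in[-A,\infty)^n$ have second largest coordinate $z_{(2)}$. Downward moves lead from $z$ to $(-A,\dots,-A)$ at cost at most $C(1+z_{(2)}+A)$, with $C$ locally bounded in $\phi$. To see this, lower the largest coordinate to $z_{(2)}$, and then lower a common ceiling on the coordinates by at most one unit at a time.

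(S3) For a continuous process $Z$ in which one coordinate moves at a time, put

$$
d\Theta=\tfrac12\sum_{i,j}\phi_i\phi_j(Z_j-Z_i)^+\,d\langle Z_i\rangle.
$$

Suppose that coordinate $i$ follows a local martingale, bounded below, up to a finite stopping time, while the others are fixed. The expected increments of $H_i$ and $\Theta$ then agree. This follows from Itô's formula, since $H_i$ stays bounded.

**Upper bound.** Fix $\delta>0$ and a compact product set $\mathcal C$ containing $x$. By concatenating schedules and using (S1) and (S2), we find a common depth $A$ and finitely many schedules with the following property. For every nonempty subset of arms and every state in $\mathcal C$, one of these schedules costs at most $(\Lambda+\delta)A$ for the corresponding weights.

Choose $m_0$ uniformly in $[\max_jG_j(x_j),\,\max_jG_j(x_j)+Ah]$, and let $m_n=m_0-nAh$. Stage $n$ starts at time $T(m_n)$ in state $\xi(m_n)$. There are three cases.

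1. If $\xi(m_n)\notin\mathcal C$, use Lemma 2(c) from then on.
2. Otherwise, if $(m_{n+1},m_n]$ contains an initial index, sweep to $m_{n+1}$. There are at most $k$ such stages. Each has loss $O(h^3)$ by Lemmas 1(c) and 2(b).
3. Otherwise the stage is *regular*. The arms in $J(m_n)$ have index $m_n$, and the others have index at most $m_{n+1}$. Run the schedule for the current weights on $Z_j=(g_j-m_n)/h$, $j\in J(m_n)$.

A schedule is run by Skorokhod embedding. Given its previous steps, draw the next coordinate $i$ and take the conditional law of its new value. The mean $\bar z$ of this law is at most the current value. The law is a mixture of laws with mean $\bar z$ supported on at most two points, and the mixture can be chosen measurably (Kallenberg, 2002, Lemma 14.4). Draw one of these laws. Play arm $i$ until $Z_i=\bar z$, and then until $Z_i$ hits the support of the drawn law. Plays of zero length are skipped.

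Start the localization of Section A.1 at the beginning of the stage. If $\rho$ occurs before the schedule ends, abandon the schedule and sweep to $m_{n+1}$, beginning with the current arm. In either case no coordinate passes below $-A$, and a coordinate that reaches $-A$ is not moved again in this stage. So if the stage ends, it does so at time $T(m_{n+1})$ in state $\xi(m_{n+1})$.

Before $\rho$, each idle index exceeds the index in use by at most $O(h)$. By (3), (A.4) and Lemma 1(c),

$$
\ell_I\,dt\le(1+\omega_\varepsilon+o(1))\,h^3\,d\Theta,
$$

where $\Theta$ uses the weights at the start of the stage. Under $\mathrm Q$ the coordinates are martingales up to $\rho$. If they were continued after $\rho$ by independent Brownian motions, the embedding would reproduce the law of the schedule. Each step requires at most one switch. By (S3), the expected loss of the stage before $\rho$ is therefore at most

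$$
(1+\omega_\varepsilon+o(1))\,h^3A(\Lambda_{m_n}+\delta).
$$

By (A.1) and (A.2), the schedule is abandoned with probability $O(h)$ for fixed $\varepsilon$. By Lemma 2(b), lowering the current arm $i$ to $y=m_{n+1}$ then contributes at most

$$
Ch\,\mathrm P(Y_i>y)\,\mathrm P(y<K_i\le y+Ch)=o(h^2).
$$

Here the first probability is $O(h)$ by Lemma 1(c), and the second is uniformly $o(1)$ by Lemma 1(a). The rest of the sweep has loss $O(h^3)$. Abandonment thus adds $o(h^3)$ to the expected loss.

Choose $\varepsilon$ small and then $h$ small. Every regular stage then has conditional expected loss, discounted to its start, at most $h^3A(\Lambda_{m_n}+2\delta)$. Averaging over $m_0$ turns the sum over stages into $(Ah)^{-1}$ times an integral over $m$. Since $\mathrm Ee^{-T(m)}=\mathrm P(\max_jK_j\le m)$, we obtain

$$
\limsup_{h\to0}\frac{V_0-V_\gamma}{h^2}\le\Gamma+2\delta\,\mathrm E\{\max_jG_j(x_j)-\max_jK_j\}+C\,\mathrm E\{e^{-t_{\mathcal C}/2}(1+W)\}.
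$$

Here $t_{\mathcal C}$ is the smallest of the exit times of the $X_j$ from the factors of $\mathcal C$, and $C$ depends only on $k$. By nonexplosion, the last term tends to zero as $\mathcal C$ exhausts the state space. Letting $\delta\to0$ proves the upper bound.

**Lower bound.** Take a sequence $h\to0$ and rules whose losses, divided by $h^2$, tend to $\liminf h^{-2}(V_0-V_\gamma)$. This limit is finite by Lemma 2(c). Run all the rules on the same paths $X_j$. Since $R\to0$, we may pass to a subsequence along which $\int e^{-t}\ell_I\,dt\to0$ almost surely.

Let $\theta(m)$ be the first time at which $s_j(t)\ge\tau_j(m)$ for all $j$. Let $g_{(2)}(t)$ be the second largest current index. Both depend on $h$.

**Lemma 3.** *For fixed $m$ and $\bar t<\infty$, the following hold almost surely along this subsequence.*

(a) *$\theta(m)\to T(m)$, and $x(\theta(m))\to\xi(m)$ if $T(m)<\infty$.*

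(b) *$\limsup_h\,\sup\{g_{(2)}(t):t\le\bar t,\ s_i(t)\ge\tau_i(m)\text{ for some }i\in J(m)\}\le m$.*

*Proof.* Fix a sample point. The functions $s_j$ are 1-Lipschitz, so every subsequence has a further subsequence converging locally uniformly to some $(s_j^*)$. Pass to the limit in the continuous lower bound in (A.4). This shows that, under $(s_j^*)$, arm $i$ has a largest index at every point of the support of $ds_i^*$.

Let $\mu_j(t)$ be the minimum of $G_j(X_j(s))$ over $s\le s_j^*(t)$. If $s_i^*(t)>0$, every $s\le s_i^*(t)$ equals $s_i^*(t')$ for some $t'\le t$ in that support. Hence

$$
s_i^*(t)>0\quad\Longrightarrow\quad\mu_j(t)\le\mu_i(t)\ \text{ for all }j. \tag{A.6}
$$

(a) Always $\theta(m)\ge T(m)$. If $t>T(m)$, some $i$ has $s_i^*(t)>\tau_i(m)$, so $\mu_i(t)<m$. By (A.6), all $\mu_j(t)<m$. Thus $\theta(m)\le t$ eventually, and $\theta(m)\to T(m)$. Since $s_j(\theta(m))\ge\tau_j(m)$ and the sums converge, $s_j(\theta(m))\to\tau_j(m)$ for each $j$.

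(b) If the claim fails, there are a limit $(s_j^*)$ and a time $t$ at which $s_i^*(t)\ge\tau_i(m)>0$ for some $i$, while two arms $j\ne l$ have indices above $m$. By (A.6), $\mu_j(t)$ and $\mu_l(t)$ are at most $m$. Both arms have therefore been played, and (A.6) gives $\mu_j(t)=\mu_l(t)$. Both indices are above this common level, so both running minima stay at it for a positive length of time.

One arm has only countably many such levels. For the other, any fixed level is of this kind with probability zero. By independence the event is null. ∎

Let $D_h(m,\eta)$ be the contribution of the time interval $(\theta(m),\theta(m-\eta)]$ to $R+\gamma N$, with $R$ written as in Lemma 2(a). Since $\theta$ is monotone, any given time lies in this interval for a set of $m$ of measure at most $\eta$. Hence

$$
\int D_h(m,\eta)\,dm\le\eta(R+\gamma N).
$$

By two applications of Fatou's lemma, it suffices to prove, for each $m$ with $|J(m)|\ge2$, that

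$$
\liminf_{\eta\to0}\ \liminf_{h\to0}\ \frac{D_h(m,\eta)}{\eta h^2}\ge\mathrm E\,e^{-T(m)}\Lambda_m. \tag{A.7}
$$

Fix $\mathcal C$, $\bar t$ and $\eta\le\varepsilon<1$, and write $m'=m-\eta$. Let $\Omega_h$ be the event that $\theta(m)\le\bar t$, that $x(\theta(m))\in\mathcal C$, and that $|g_j(\theta(m))-m|\le\eta^2$ for all $j\in J(m)$. By Lemma 3(a), $\Omega_h$ eventually occurs on

$$
\Omega_0=\{T(m)<\bar t,\ \xi(m)\in\operatorname{int}\mathcal C\}.
$$

On $\Omega_h$, condition on $\mathcal F_{\theta(m)}$ and start the localization at $\theta(m)$, with $\rho$ now denoting a calendar time. Let $\alpha$ be the first subsequent time at which an index in $J(m)$ equals $m'$. The last arm to reach $m$ has not yet reached $m'$, so $\alpha\le\theta(m')$. Let $\alpha'$ be the earliest of $\alpha$, $\rho$ and the $n_h$th switch after $\theta(m)$. Here $n_h$ is chosen so large that the probability of $n_h$ switches by time $\bar t+1$ tends to zero.

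We now extract a schedule from the rule. Let $m^*=\min_{j\in J(m)}g_j(\theta(m))$. For $j\in J(m)$, put $Z_j=0$ from time $\theta(m)$ until $g_j$ hits $m^*$, and $Z_j=(g_j-m^*)/h$ afterwards. Stopped at $\alpha'$, these processes are bounded $\mathrm Q$-martingales. They start at 0 and stay at or above $-A$, where

$$
A=(m^*-m')/h\ge(\eta-\eta^2)/h.
$$

Moreover $Z_j\le(g_j-m^*)/h$, with equality whenever $Z_j$ moves. Before $\rho$, the indices in $J(m)$ differ by at most $\omega_\varepsilon$. Thus (3), (A.4) and Lemma 1(c) give

$$
\ell_I\,dt\ge(1-\omega_\varepsilon)h^3\,d\Theta, \tag{A.8}
$$

where $\Theta$ uses the weights $\phi^*$ of the arms in $J(m)$ at time $\theta(m)$.

Record $Z$ at the end of each play of an arm in $J(m)$, cutting the last play at $\alpha'$. Complete the sequence by (S2). Under $\mathrm Q$ this is a schedule of depth $A$. If $\nu$ is the number of switches in $(\theta(m),\alpha')$, the definition of $\Lambda$ and (S3) give

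$$
A\Lambda(\phi^*)\le1+\mathrm E_{\mathrm Q}\{\nu+\Theta(\alpha')\}+C\,\mathrm E_{\mathrm Q}\{1+(g_{(2)}(\alpha')-m')/h\},
$$

where $C$ depends on $\mathcal C$ but not on $h$ or $\eta$. Note that $g_{(2)}(\alpha')\ge m'$. Combine this inequality with (A.8) and the bounds on $d\mathrm Q/d\mathrm P$, and remove the conditioning:

$$
\frac{D_h(m,\eta)}{h^2}\ge(1-\omega_\varepsilon)(\eta-\eta^2)\,\mathrm E[e^{-\theta(m)}\Lambda(\phi^*);\Omega_h]-Ch-C\,\mathrm E[g_{(2)}(\alpha')-m';\Omega_h]. \tag{A.9}
$$

The last integrand is bounded. Apply Lemma 3(b) at level $m'$ on $\{\alpha'=\alpha\}$, and at level $m$ on its complement. The last expectation is then at most $\eta\,\mathrm P(\alpha'<\alpha,\Omega_h)+o(1)$. By (A.1), Lemma 3(a) and the choice of $n_h$,

$$
\limsup_h\mathrm P(\alpha'<\alpha,\Omega_h)\le C_\varepsilon\,\mathrm E[\{T(m')-T(m)\}\wedge\varepsilon;\ T(m)\le\bar t\,].
$$

This tends to zero with $\eta$, because each index passes below $m$ immediately after $\tau_j(m)$. By (A.9), (S1) and Fatou's lemma, the left side of (A.7) is at least $(1-\omega_\varepsilon)\mathrm E[e^{-T(m)}\Lambda_m;\Omega_0]$. Let $\varepsilon\to0$, and then let $\bar t$ and $\mathcal C$ increase. This proves (A.7), the finiteness of $\Gamma$, and part (i).

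**Part (ii).** Evaluate the same rules at switching cost $\lambda\gamma$, with $\lambda>0$ fixed. By (i), $R+\lambda\gamma N\ge(\Gamma\lambda^{2/3}+o(1))\gamma^{2/3}$. Subtracting the assumed loss gives

$$
(\lambda-1)\gamma^{1/3}N\ge\Gamma(\lambda^{2/3}-1)+o(1).
$$

Let $\gamma\to0$, and then let $\lambda\to1$ from each side. This gives the formula for $N$, and that for $R$ follows. ∎

### A.4. Proof of Theorem 2

**Upper bounds.** The beginning and end of each schedule below have bounded cost, which is negligible as $A\to\infty$.

For $n=2$, alternation with gap $d$ costs $1/d+\phi_1\phi_2d^2/6$ per unit depth. For equal weights, space the coordinates $q/n$ apart and repeatedly lower the highest by $q$. A move gains depth $q/n$ and costs $1+(\phi^2/6)\sum_{l<n}(lq/n)^3$. The rate is therefore $n/q+(n-1)^2\phi^2q^2/24$. Minimizing over $d$ and $q$ gives the upper bounds in (i) and (ii).

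For a schedule with only downward moves, the $H$ terms in (5) add up to

$$
\sum_{i\ne j}\phi_i\phi_j\iint_{[-A,0]^2}(y-z)^+\,\mathbf 1\{i\text{ passes }z\text{ before }j\text{ passes }y\}\,dz\,dy.
$$

In the schedule with random offsets, the interval of coordinate $i$ containing $z$ has midpoint $z+e_i$, with $e_i$ uniform on $[-q_i/2,q_i/2]$. These variables are independent for different coordinates. The indicator thus has mean $\mathrm P(e_i-e_j>y-z)$, and the expected double integral is at most

$$
\tfrac12A\,\mathrm E\{(e_i-e_j)^+\}^2=A(q_i^2+q_j^2)/48.
$$

The limiting cost per unit depth is at most $\sum_i\{1/q_i+\phi_i(\Phi-\phi_i)q_i^2/24\}$. With (8), this is the right side of (7).

**Lower bounds.** We first prove a scalar inequality. Let $y$ be a bounded adapted sequence of bounded length that starts and ends at 0. Suppose that some steps are predictably *marked*, and that the conditional mean of the increment $\Delta y$ is nonpositive on marked steps and nonnegative on the others. Write $\sum'$ for the sum over marked steps. Then, for $a>0$,

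$$
\mathrm E{\sum}'\{1-a\Delta(y^3)\}\ge\tfrac34(4a)^{1/3}\,\mathrm E{\sum}'(-\Delta y). \tag{A.10}
$$

To see this, let $d=(4a)^{-1/3}$ and $f(y)=y^3-3d^2y$. Write $f=f_+-f_-+f_0$, where

$$
f_+(y)=\{f(y)-f(d)\}\mathbf 1_{\{y\ge d\}},\qquad f_-(y)=f_+(-y).
$$

Then $f_0(y)=f((-d)\vee(y\wedge d))$, so $|f_0|\le2d^3$.

The function $f_-$ is convex and nonincreasing, so $\mathrm E\sum'\Delta f_-\ge0$. The function $f_+$ is convex and nondecreasing, so its expected increment over the unmarked steps is nonnegative. Its total increment is zero, so $\mathrm E\sum'\Delta f_+\le0$. It follows that

$$
a\,\mathrm E{\sum}'\Delta f\le4ad^3\,\mathrm E{\sum}'1=\mathrm E{\sum}'1.
$$

Substituting $\Delta(y^3)=\Delta f+3d^2\Delta y$ proves (A.10).

For $n=2$, put $y_i=z_i-z_{3-i}$. Then $H_i=(\phi_1\phi_2/12)(|z_1-z_2|^3-y_i^3)$, and the first term telescopes to zero in (5). Apply (A.10) to each $y_i$ with $a=\phi_1\phi_2/12$, marking the moves of coordinate $i$. Since $\sum'(-\Delta y_i)=A$, this gives the lower bound in (i).

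For general $n$, put $y_i=z_i-\sum_jp_jz_j$ and $c_i=\Phi\phi_i/\{6(1-p_i)\}$, and define

$$
\Psi(z)=\frac1{12}\sum_{j<l}\phi_j\phi_l|z_j-z_l|^3+\frac\Phi{12}\sum_j\phi_jy_j^3.
$$

The function $H_i+c_iy_i^3-\Psi$ does not depend on $z_i$. Indeed, use $(w^+)^3=(|w|^3+w^3)/2$ in $H_i$. The absolute values involving $z_i$ cancel against those in $\Psi$. The remaining parts of $H_i+c_iy_i^3$ and of $\Psi$ both have $z_i$-derivative

$$
\frac{\phi_i}4\Big(\Phi y_i^2-\sum_j\phi_jy_j^2\Big).
$$

Since $\Psi$ vanishes at both ends of a schedule, (5) equals

$$
\sum_i\mathrm E\sum_{l:\,i_l=i}\{1-c_i\Delta_l(y_i^3)\}.
$$

Mark the moves of coordinate $i$. Then $y_i$ satisfies the hypotheses of (A.10), and $\sum'(-\Delta y_i)=(1-p_i)A$. Adding over $i$ gives the left side of (7). For equal weights this equals the rate of rotation, which proves (ii). ∎

### A.5. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $d_n$ be the band computed at $t_n$, let $y_0$ be the smaller initial index, and put $y_{n+1}=y_n-d_n$. For $n\ge1$, play $n$ lowers one index from $y_{n-1}$ to $y_{n+1}$ while the other stays at $y_n$. By (4),

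$$
C^{-1}h(1+t_n)^{-2/3}\le d_n\le d_0=O(h).
$$

In particular $t_n\to\infty$. For $m\in[y_{n+1},y_n)$ write $n(m)=n$. Then

$$
h(N+1)=\mathrm E\int_{-\infty}^{y_0}e^{-t_{n(m)}}\frac h{d_{n(m)}}\,dm, \tag{A.11}
$$

with integrand zero at levels for which no such play is begun.

If $n(m)\ge1$, then $\tau_j(m+2d_0)\le s_j(t_{n(m)})\le\tau_j(m)$. Since $\tau_j(m')\uparrow\tau_j(m)$ as $m'\downarrow m$, the integrand tends to $\frac23e^{-T(m)}\Lambda_m$, by Theorem 2(i). It is bounded, and for small $h$ and $m<y_0-1$ it is at most $Ce^{-T(m+1)/2}$. The expectation of this bound is integrable near $m=-\infty$, because the all-time minimum of each index is integrable. Hence $hN\to\frac23\Gamma$.

Let $i$ be the arm used in play $n$ and $j$ the idle arm. By Lemma 2(b), the conditional misallocation of that play, discounted to $t_n$, is

$$
r_n=\int_{y_{n+1}}^{y_n}\mathrm P(y_{n+1}<K_i\le z)\,\mathrm P(K_j>z)\,dz.
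$$

Lemma 1 gives $r_0=o(h^2)$. For $n\ge1$ and bounded $t_n$, it gives

$$
r_n=\phi_1\phi_2d_n^3/6+o(h^3)=(\tfrac12+o(1))h^3.
$$

To obtain a global bound, note that $b(v_s)$ decreases with $s$. The reflection principle therefore yields

$$
\mathrm P(K>G-\eta)\le\mathrm P\{\min_{s\le\zeta}(u_s-u_0)>-\eta\}\le\eta\,\mathrm E\Big(\frac{v^2\zeta}{1+v\zeta}\Big)^{-1/2}\le C(1+1/v)\eta.
$$

Thus $r_n\le Ch^3(1+t_n)^2$ for $n\ge1$. Insert the factor $r_{n(m)}/h^3$ into (A.11) for $n(m)\ge1$. The same dominated convergence argument gives $h^{-2}R\to\Gamma/3$. ∎

*Proof of Theorem 4.* Let $V_\gamma^{(c)}$ be the value of the problem with Wiener arms when switches are allowed only at multiples of $c$. We claim that, uniformly in $\gamma\ge0$,

$$
0\le V_\gamma-V_\gamma^{(c)}\le Cc. \tag{A.12}
$$

Simulate a given rule. Whenever the simulation needs a part of the path of arm $j$ that has not yet been observed, play that arm for a full period of length $c$. Each actual switch corresponds to a distinct simulated switch at an earlier or equal time, so $N$ does not increase.

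Let $s_j'$ be the actual allocation. If the period containing time $t$ was requested at simulated time $t'$, then $s_j(t')\le s_j'(t)\le s_j(t')+c$ for all $j$. Hence $t'\le t\le t'+kc$ and $|s_j'(t)-s_j(t)|\le kc$. By integration by parts, the gross reward of a rule is

$$
\sum_j\int_0^\infty e^{-t}\int_0^{s_j(t)}u_j(X_j(s))\,ds\,dt.
$$

Its expectation changes by at most $kc\sum_j\mathrm E\sup_s|u_j(X_j(s))|$. This proves (A.12).

The increments of a Wiener arm over periods of length $c$, divided by $\sqrt c$, have the law of the observations in Section 4.2. The Brownian bridges within periods are independent of the drifts and of these increments, so they only provide randomization. Comparing the rewards in each period gives

$$
V_\gamma^{(c)}=\frac{1-\beta}{\sqrt c}\,V_\kappa^\beta,\qquad\gamma=\frac{1-\beta}{\sqrt c}\,\kappa\sim\kappa\sqrt c.
$$

The hypotheses say that $\gamma\to0$ and $c=o(\gamma^{2/3})$. Both assertions now follow from (A.12) and Theorem 1. ∎

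## References

Agrawal, R., Hegde, M.V., Teneketzis, D., 1988. Asymptotically efficient adaptive allocation rules for the multiarmed bandit problem with switching cost. IEEE Transactions on Automatic Control 33, 899–906.

Asawa, M., Teneketzis, D., 1996. Multi-armed bandits with switching penalties. IEEE Transactions on Automatic Control 41, 328–348.

Azimzadeh, P., Bayraktar, E., 2026. Continuum limits of prediction with expert advice under switching costs. arXiv:2612.29752.

Banks, J.S., Sundaram, R.K., 1994. Switching costs and the Gittins index. Econometrica 62, 687–694.

Bather, J.A., 1983. Optimal stopping of Brownian motion: a comparison technique. In: Recent Advances in Statistics. Academic Press, New York, pp. 19–50.

Blumrosen, L., Nisan, N., Segal, I., 2007. Auctions with severely bounded communication. Journal of Artificial Intelligence Research 28, 233–266.

Bolton, P., Harris, C., 1999. Strategic experimentation. Econometrica 67, 349–374.

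Brezzi, M., Lai, T.L., 2002. Optimal learning and experimentation in bandit problems. Journal of Economic Dynamics and Control 27, 87–108.

Chang, F., Lai, T.L., 1987. Optimal stopping and dynamic allocation. Advances in Applied Probability 19, 829–853.

Dixit, A., 1991. Analytical approximations in models of hysteresis. Review of Economic Studies 58, 141–151.

Dusonchet, F., Hongler, M.-O., 2003. Optimal hysteresis for a class of deterministic deteriorating two-armed bandit problem with switching costs. Automatica 39, 1947–1955.

El Karoui, N., Kapoudjian, C., Pardoux, E., Peng, S., Quenez, M.C., 1997. Reflected solutions of backward SDE's, and related obstacle problems for PDE's. Annals of Probability 25, 702–737.

Elmaghraby, S.E., 1978. The economic lot scheduling problem (ELSP): review and extensions. Management Science 24, 587–598.

Gittins, J.C., Jones, D.M., 1974. A dynamic allocation index for the sequential design of experiments. In: Progress in Statistics. North-Holland, Amsterdam, pp. 241–266.

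Guha, S., Munagala, K., 2009. Multi-armed bandits with metric switching costs. In: Proceedings of ICALP 2009. Springer, Berlin.

Jun, T., 2004. A survey on the bandit problem with switching costs. De Economist 152, 513–541.

Kallenberg, O., 2002. Foundations of Modern Probability, 2nd Edition. Springer, New York.

Karatzas, I., 1984. Gittins indices in the dynamic allocation problem for diffusion processes. Annals of Probability 12, 173–192.

Li, J., Liu, D., 2021. Multi-token Markov game with switching costs. arXiv:2107.05822.

Mandelbaum, A., 1987. Continuous multi-armed bandits and multiparameter processes. Annals of Probability 15, 1527–1556.

Niño-Mora, J., 2008. A faster index algorithm and a computational study for bandits with switching costs. INFORMS Journal on Computing 20, 255–269.

Soner, H.M., Touzi, N., 2013. Homogenization and asymptotics for small transaction costs. SIAM Journal on Control and Optimization 51, 2893–2921.

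Weber, R., 1992. On the Gittins index for multiarmed bandits. Annals of Applied Probability 2, 1024–1033.

Whittle, P., 1980. Multi-armed bandits and the Gittins index. Journal of the Royal Statistical Society, Series B 42, 143–149.

Yao, Y.-C., 2006. Some results on the Gittins index for a normal reward process. IMS Lecture Notes–Monograph Series 52, 284–294.
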